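# Typical multi-qubit Clifford circuits have light tails: fixed-circuit shadows and decoupling for every outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Clifford circuits are known to produce much heavier tails than Haar random unitaries. We show that, for qubits, this is due to rare circuits. Take any quantity that is linear in the channel of the circuit, with values in any normed space. Once the circuit is fixed up to a final random Pauli operator, this quantity has exponential tails. Their scale is, in mean square over circuits, at most a universal constant times the root-mean-square norm of the quantity. This gives a Bernstein bound, around the conditional mean, for shadow estimation with a reused Clifford circuit. It also shows that a typical Clifford circuit decouples a given $n$-qubit state from quantum side information for *every* measurement outcome at once, at an extra cost of $2\log n+O(1)$ bits of collision entropy. This cost is optimal even for Haar random unitaries. Without side information we obtain decoupling in operator norm, at an extra cost of $4\log n+O(1)$ bits of min-entropy. The tail bound and the every-outcome guarantees fail in odd prime dimension.

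---

Many protocols in quantum information begin by scrambling a state with a random unitary. Examples are shadow estimation [1], decoupling [2] and randomness extraction by measurement [3]. Their basic guarantees involve only low moments, so a random Clifford circuit can stand in for a Haar random unitary. These guarantees are averages over the measurement outcome. To control all $2^n$ outcomes one needs exponential concentration, which is usually obtained from the Haar measure or from designs of high order [4].

Helsen and Walter found that the Clifford group lacks this concentration [5]. They proved that the shadow estimator has exponential tails for Haar random unitaries. For Clifford circuits they showed, using the duality theory of [6], that its $m$-th moment can grow like $2^{m^2/2}$. With such moments, a union bound over outcomes loses a factor $2^{\Theta(\sqrt n)}$, where the Haar measure loses only a factor $n$. A loss of this form appears, for instance, in the communication lower bound of [7]. Ref. [5] also studies *thrifty* shadow estimation, in which a circuit is drawn once and run many times (see also [8]). This suggests a question that moments averaged over circuits cannot answer: how heavy are the tails of the circuit that one has actually drawn?

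In this work we show that these tails are exponential, in every norm and uniformly in $n$. We then use this to turn decoupling on average into decoupling for every outcome. The closest earlier results are classical. They bound the load of every bin under random linear hashing [9–12], and we borrow an idea from the proof of Jaber, Kumar and Zuckerman [11].

## Tail bounds for a fixed Clifford circuit

Let $d=2^n$, and let logarithms written $\log$ be in base two. Throughout, $C$ is uniform in the $n$-qubit Clifford group and $P,Q$ are independent uniform Pauli strings, unless stated otherwise. We write $\mathcal U(X)=UXU^\dagger$ for the channel of a unitary $U$. The circuits $PC$ are the *Pauli frames* of $C$. A change of frame permutes the outcomes of a computational basis measurement, so statements about frames include statements about outcomes.

**Arbitrary norms.** Our main result is the following.

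**Theorem 1.** *There is a universal constant $c$ with the following property. Let $\mathcal L$ be a linear map from $n$-qubit superoperators to a complex normed space, and put $Y(U)=\mathcal L(\mathcal U)$. Then there are numbers $K(C)\ge0$ such that*

$$
\mathbb E_P\exp\!\Big(\frac{\|Y(PC)\|}{K(C)}\Big)\le 2\quad\text{for every }C,
\qquad
\mathbb E_C\,K(C)^2\le c^2\,\mathbb E_C\|Y(C)\|^2 .
$$

Here $K(C)=0$ means that $Y$ vanishes on all frames of $C$. Our proof gives $c=10^6$, which we have not tried to optimize. Which circuits have small $K(C)$ depends on $\mathcal L$.

Suppose that $\|Y(PC)\|$ depends on $P$ only through $k$ uniformly distributed bits, as is always true with $k=2n$. Then Theorem 1 gives

$$
\max_P\|Y(PC)\|\le (k+1)K(C). \tag{1}
$$

Theorem 1 is a Clifford counterpart of the exponential integrability of vector-valued Gaussian quadratic forms [13]. The proof compares $C$ with $(I+iQ)C/\sqrt2$. This step typically splits one large value of $Y$ into two values of about half the size, in frames that differ by $Q$. As in [11], these two frames are independent, so the tail probability at height $h$ is roughly at most the square of that at height $h/2$. The comparison involves two different circuits, and we close it by using that their scales form an exchangeable pair. (For other uses of such pairs in concentration, see [14].) All proofs are in the Supplemental Material.

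**Thrifty shadow estimation.** Let $O$ be a traceless observable and $\rho$ a state. A circuit $U$ produces the outcome $x$ with probability $p(x|U)=\langle x|U\rho U^\dagger|x\rangle$. The corresponding estimate is $X=(d+1)\langle x|UOU^\dagger|x\rangle$. Let $X_R$ be the ordinary mean of $R$ shots of the same circuit, and let $\mu_U=\mathbb E(X|U)$.

**Corollary 2.** *Let $U=CV$, where $V$ is any unitary independent of $C$. There are numbers $K_U,\Gamma_U\geq0$ with $\mathbb E K_U^2\le 2c^2\operatorname{tr}(O^2)$ and $\mathbb E\,\Gamma_U\le2$ such that, for all $U$, $R\ge1$ and $u>0$,*

$$
\mathbb P\Big(|X_R-\mu_U|>4K_U\Gamma_U^{1/4}\sqrt{u/R}+2K_U\,u/R\;\Big|\;U\Big)\le 2e^{-u}.
$$

This covers the Clifford group and the interpolating circuit family of [5]. For a typical circuit, the shot noise thus obeys a dimension-free Bernstein bound of the kind that [5] proves for the unitary group. The heavy tails found there come from mixing over the scale $K_U$. The corollary does not control the fluctuation of $\mu_U$ itself. Its variance can be of order one for Clifford circuits [5], and it decreases with the magic of the circuit or the target [5, 8].

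## Decoupling for every outcome

Let $\rho$ be a state of an $n$-qubit system $A$ and a finite-dimensional system $E$. Apply $C$ to $A$, measure the first $k$ qubits, keep the next $l$, and discard the remaining register $D$. The outcome $x$ leaves the unnormalized state

$$
\omega_x=\langle x|\operatorname{tr}_D(C\rho C^\dagger)|x\rangle .
$$

Known decoupling theorems [2, 3], including recent refinements [15, 16], control these states on average over $x$.

**Trace norm.** The conditional collision entropy is

$$
H_2(A|E)_\rho=-\log\inf_\sigma\|\sigma^{-1/4}\rho\,\sigma^{-1/4}\|_{\rm HS}^2,
$$

where $\sigma$ ranges over full-rank states on $E$.

**Theorem 3.** *For every state $\rho$ on $AE$,*

$$
\mathbb E_C\max_x\big\|2^k\omega_x-2^{-l}I\otimes\rho_E\big\|_1^2\le 2c^2(k+1)^2\,2^{\,k+2l-n-H_2(A|E)_\rho}. \tag{2}
$$

*Moreover, let $\mathcal T$ be any completely positive map from $A$ to a system $B$ whose Choi operator $\tau$ (the image of the maximally entangled state) has unit trace. Then*

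$$
\mathbb E_C\max_P\big\|\mathcal T(PC\rho C^\dagger P)-\tau_B\otimes\rho_E\big\|_1^2\le 2c^2(2n+1)^2\,2^{-H_2(A|E)_\rho-H_2(A|B)_\tau}. \tag{3}
$$

To interpret Eq. (2), let $\varepsilon,\delta\in(0,1)$ and suppose that

$$
k+2l\le n+H_2(A|E)_\rho-2\log(k+1)-\log\frac{2c^2}{\varepsilon^2\delta}.
$$

Then, for all but a fraction $\delta$ of circuits, every outcome has probability $(1\pm\varepsilon)2^{-k}$. Every normalized post-measurement state is also within $2\varepsilon$ of $2^{-l}I\otimes\rho_E$ in trace norm. For $l=0$, this means that each value of the extracted key is individually secret. For $l>0$, Uhlmann's theorem shows that each outcome leaves $l$ nearly perfect ebits with the purifying system.

**Operator norm.** Without side information we can control every eigenvalue of every post-measurement state.

**Theorem 4.** *Let $\rho$ be an $n$-qubit state, $\nu=2^{k+2l-n}\|\rho\|_\infty$ and $0<\varepsilon\le1$. Except with probability at most $120c^2n^4\nu/\varepsilon^2$ over $C$,*

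$$
(1-\varepsilon)I\le 2^{k+l}\omega_x\le(1+\varepsilon)I\qquad\text{for all }x .
$$

*If $k=0$, the failure probability is at most $8l\nu/\varepsilon^2$.*

This is a quantum counterpart of the $\ell_\infty$ leftover hash lemma of Dhar and Dvir [10]. For example, apply a random Clifford circuit to any pure state. With probability at least $1-\delta$, the entire spectrum of $l$ given qubits is flat to relative error $\varepsilon$, provided $2l\le n-\log(8n/\varepsilon^2\delta)$. Flat spectra of this kind are familiar for Haar random states [17].

**Limitations.** The polynomial factors in $n$ cannot be removed, and the restriction to qubits is necessary.

**Proposition 5.**

(a) *Let $k=n$, let $E$ be trivial, and draw the circuit from any distribution on the unitary group. For every $p\in[d^{-1/2},1]$ there is a state with $\operatorname{tr}(\rho^2)\le2p^2$ and $\mathbb E\max_x|2^n\omega_x-1|\ge(n\ln2-1)p$.*

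(b) *Let $4\mid n$, $k=0$ and $l=3n/4$. There is a state with $\nu=4/n$ whose output is singular with probability $1-o(1)$ over $C$.*

(c) *For $n$ qudits of odd prime dimension, with total dimension $d$, there is a state with $\|\rho\|_\infty=2/(d+1)$ for which every Clifford measurement has an outcome of probability $2/(d+1)$. The qudit analogues of Theorems 1, 3 and 4 are false.*

By (a), the factor $(k+1)^2$ in Eq. (2) has the optimal order. By (b), so does the factor $l$ in the last claim of Theorem 4. We do not know the best power of $n$ in the general case of that theorem.

---

# Supplemental Material

We first collect standard facts, then prove the results in the order in which they were stated. Two computations are deferred to the last section.

## Averages over the Pauli and the Clifford group

Functions on the Clifford group are always taken to be independent of the global phase. For such a function we write $\|f\|_{L^2}=(\mathbb E_Cf(C)^2)^{1/2}$. A *coset* is the set of Pauli frames of a circuit.

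Up to signs, conjugation by $C$ sends a non-identity Pauli string to a uniform non-identity string. It sends an anticommuting pair to a uniform anticommuting pair. The Clifford group is a 2-design, so for Hermitian $H$,

$$
\mathbb E_C\langle x|CHC^\dagger|x\rangle^2=\frac{(\operatorname{tr}H)^2+\operatorname{tr}H^2}{d(d+1)} . \tag{4}
$$

Let $\mathcal D(X)=\operatorname{tr}(X)I/d$. Then $\mathbb E_P\,PXP=\mathbb E_C\,CXC^\dagger=\mathcal D(X)$. Now fix $Q\ne I$ and average only over the $P$ that commute (upper sign) or anticommute (lower sign) with $Q$. Expanding $X$ in Pauli strings gives

$$
\mathbb E_{P:\,PQ=\pm QP}\;PXP=\big(I\operatorname{tr}X\pm Q\operatorname{tr}(QX)\big)/d . \tag{5}
$$

For every unitary $V$, the matrices $QV/\sqrt d$ form an orthonormal basis. Hence any linear or antilinear functional $\ell$ on matrices satisfies

$$
\mathbb E_Q|\ell(QV)|^2=\mathbb E_Q|\ell(Q)|^2 . \tag{6}
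$$

Finally, $T_Q=(I+iQ)/\sqrt2$ is a Clifford unitary with $T_Q^2=iQ$. We write

$$
C^\pm=T_Q^{\pm1}C=(C\pm iQC)/\sqrt2 .
$$

Up to a phase, $C^-=QC^+$. Each pair $(C^\pm,Q)$ has the same distribution as $(C,Q)$.

## Tail bounds for a fixed Clifford circuit

Fix $\eta=1/112$. For a function $f\ge0$ on the Clifford group, let $K_f(C)$ be the unique $K>0$ with

$$
\mathbb E_P\,f(PC)\,e^{f(PC)/K}=\eta K . \tag{7}
$$

If $f$ vanishes on the coset of $C$, set $K_f(C)=0$ instead. The function $K_f$ is constant on cosets. Since $e^s\le1+se^s$, whenever $K_f(C)>0$ we have

$$
\mathbb E_P\,e^{f(PC)/K_f(C)}\le1+\eta\le2 . \tag{8}
$$

The next lemma is the core of the argument.

**Lemma 6.** *Let $f,r\ge0$ be functions on the Clifford group, and let $z=z(C,Q)\ge0$ satisfy $\mathbb E_Qz^2\le r(C)^2$ for every $C$. Write $a=f(C)$, $b=f(QC)$ and $a_\pm=f(C^\pm)$. Suppose that, for all $C$ and $Q$,*

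$$
a_++a_-\ge a-b,\qquad \min(a_+,a_-)\ge\frac{a-b}2-z. \tag{9}
$$

*Then $\|K_f\|_{L^2}\le2500\|f\|_{L^2}+128\|K_r\|_{L^2}$.*

*Proof.* Write $K=K_f(C)$ and $K'=K_f(C^+)=K_f(C^-)$. Put $g=fe^{f/K_f}$, with $g=0$ where $K_f=0$. By Eq. (7), the average of $g$ over a coset is $\eta K_f$. Expectations below are over $C$ and $Q$.

*Step 1: independence of two frames.* We have $C^-=QC^+$, and $(C^+,Q)$ is distributed as $(C,Q)$. Therefore

$$
\mathbb E\,g(C^+)g(C^-)=\mathbb E\,g(C)g(QC)=\eta^2\,\mathbb EK^2 . \tag{10}
$$

*Step 2: exchangeability.* The map $(C,Q)\mapsto(C^+,Q)$ preserves the distribution. It swaps $K$ and $K'$, because $T_Q^2C$ is a frame of $C$. Hence

$$
\mathbb E\big[K^2\mathbf 1_{K'>K}\big]\le\mathbb E\big[K'^2\mathbf 1_{K'>K}\big]=\mathbb E\big[K^2\mathbf 1_{K'<K}\big].
$$

For fixed $Q$, both $K$ and $K'$ depend only on the coset of $C$, since $T_Q$ normalizes the Pauli group. Averaging $g$ over this coset, we obtain

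$$
\mathbb E\big[Kg(C)\mathbf 1_{K'\le K}\big]=\eta\,\mathbb E\big[K^2\mathbf 1_{K'\le K}\big]\ge\frac\eta2\,\mathbb EK^2 . \tag{11}
$$

*Step 3: a large value splits.* Let $G$ be the event that $a\ge K>0$, $b\le K/4$ and $z\le a/8$. On $G$, Eq. (9) gives

$$
\min(a_+,a_-)\ge a/4,\qquad\max(a_+,a_-)\ge3a/8,\qquad a_++a_-\ge a-K/4 .
$$

In particular $K'>0$. If in addition $K'\le K$, then

$$
g(C^+)g(C^-)\ge a_+a_-\,e^{(a_++a_-)/K}\ge\frac{3e^{-1/4}}{32}\,a^2e^{a/K}\ge\frac{Kg(C)}{14}.
$$

Together with Eqs. (10) and (11), and using $14\eta=1/8$, this yields

$$
\frac\eta2\,\mathbb EK^2\le\frac\eta8\,\mathbb EK^2+\mathbb E\big[Kg(C)\mathbf 1_{G^c}\big]. \tag{12}
$$

*Step 4: the complement of $G$.* Cosets with $K=0$ contribute nothing. Elsewhere $G^c$ is covered by four events, and we bound the contribution of each.

1. If $a<K$, then $g(C)\le ea$. The contribution is at most $e\,\mathbb E[Kf]$.
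2. If $b>K/4$, then $K<4b$. The contribution is at most $4\,\mathbb E[g(C)f(QC)]=4\eta\,\mathbb E[Kf]$.
3. Suppose $a<16r(C)$. We claim that the coset average of $g\,\mathbf 1_{f<16r}$ is at most $16\eta K_r$. If $K\le16K_r$, this follows from Eq. (7) for $f$. If $K_r=0$, the event is empty. Otherwise $K>16K_r>0$, so $g\le16re^{r/K_r}$ on the event, and we use Eq. (7) for $r$. The contribution is therefore at most $16\eta\,\mathbb E[KK_r]$.
4. If $a\ge16r(C)$ and $z>a/8$, then $z>2r(C)$. Given $C$, this has probability at most $1/4$. The contribution is at most $(\eta/4)\,\mathbb EK^2$.

Inserting these bounds into Eq. (12) and dividing by $\eta$ gives

$$
\tfrac18\,\mathbb EK^2\le(112e+4)\,\mathbb E[Kf]+16\,\mathbb E[KK_r].
$$

All quantities are finite. The claim follows from the Cauchy–Schwarz inequality, since $8(112e+4)<2500$. ∎

We now apply the lemma twice, first to a seminorm that controls the cross terms of $Y$ and then to $\|Y\|$ itself.

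**Proof of Theorem 1.** Let $S^2=\mathbb E_C\|Y(C)\|^2$ and $\Pi=\mathrm{id}-\mathcal D$. For matrices $U,V$ define

$$
\mathcal B(U,V)=\mathcal L\big(X\mapsto\Pi(U\,\Pi(X)\,V^\dagger)\big).
$$

This is linear in $U$ and antilinear in $V$. For unitary $U$ we have $\mathcal B(U,U)=Y(U)-\mathcal L(\mathcal D)$. Put

$$
Z=\tfrac i2\big(\mathcal B(QC,C)-\mathcal B(C,QC)\big),\qquad
Z'=\tfrac12\big(\mathcal B(QC,C)+\mathcal B(C,QC)\big).
$$

Expanding $\mathcal B(C^\pm,C^\pm)$ gives

$$
Y(C^\pm)=\tfrac12\big(Y(C)+Y(QC)\big)\pm Z . \tag{13}
$$

Let $\xi$ range over the unit ball of the dual space, and define

$$
r(U)^2=\sup_\xi\ \tfrac12\,\mathbb E_Q\Big(|\xi\mathcal B(Q,U)|^2+|\xi\mathcal B(U,Q)|^2\Big).
$$

Then $r$ is a seminorm on matrices. By Eq. (6) and the parallelogram law,

$$
r(C)^2=\sup_\xi\ \mathbb E_Q\big(|\xi Z|^2+|\xi Z'|^2\big). \tag{14}
$$

We first bound the mean square of $r$. By Eq. (13), $Z=(Y(C^+)-Y(C^-))/2$, so $\mathbb E\|Z\|^2\le S^2$. Since $\Pi$ commutes with unitary channels, $Z'=\mathcal L(\Phi_Q\circ\mathcal C)$, where

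$$
\Phi_Q(X)=\tfrac12\,\Pi\big(Q\,\Pi(X)+\Pi(X)\,Q\big).
$$

Lemma 8 writes $\Phi_Q$ as a difference of two averages of Clifford channels. Thus $Z'=\mathbb E\,Y(V_+C)-\mathbb E\,Y(V_-C)$, where the averages are over Clifford unitaries $V_\pm$ whose distributions depend only on $Q$. Each $V_\pm C$ is uniform, so $\mathbb E\|Z'\|^2\le4S^2$. Eq. (14) now gives $\|r\|_{L^2}\le\sqrt5\,S$.

By the triangle inequality, $r(C^\pm)\ge|r(C)-r(QC)|/\sqrt2$. Hence the function $r$ satisfies Eq. (9) with $z=0$. Lemma 6, with vanishing error term, gives

$$
\|K_r\|_{L^2}\le2500\sqrt5\,S .
$$

Now take $f=\|Y\|$. Adding the two versions of Eq. (13) gives the first inequality in Eq. (9). For the second, choose $\xi_C$ in the dual unit ball with $\xi_CY(C)=\|Y(C)\|$, and apply it to Eq. (13). This gives the second inequality with $z=|\xi_CZ|$. Since $\xi_C$ does not depend on $Q$, Eq. (14) shows that $\mathbb E_Qz^2\le r(C)^2$. By Lemma 6,

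$$
\|K_f\|_{L^2}\le2500\,(1+128\sqrt5)\,S\le10^6S .
$$

By Eq. (8), the theorem holds with $K=K_f$. ∎

**Proof of Corollary 2.** Condition on $V$, and apply Theorem 1 to

$$
Y(C)=(d+1)\langle0|CVOV^\dagger C^\dagger|0\rangle .
$$

By Eq. (4), $\mathbb E|Y|^2=(1+1/d)\operatorname{tr}(O^2)$. This gives $K_U$ with the stated second moment, and $\mathbb E_xe^{|X|/K_U}\le2$ for *uniform* $x$. It follows that, for $m\geq1$,

$$
\mathbb E_x|X|^{2m}\le(2m)!\,K_U^{2m}\le\big(m!\,(2K_U)^m\big)^2 .
$$

Let $\Gamma_U=d\sum_xp(x|U)^2$. By Eq. (4), $\mathbb E\,\Gamma_U\le2$. The Cauchy–Schwarz inequality gives

$$
\sum_xp(x|U)\,|X|^m\le\Gamma_U^{1/2}\,m!\,(2K_U)^m .
$$

We use Bernstein's inequality in the following form [18, Theorem 2.10]. Suppose $R$ i.i.d. variables satisfy $\mathbb E|X|^m\le\frac12m!\,vb^{m-2}$ for all $m\ge2$. Then their mean deviates from its expectation by more than $\sqrt{2vu/R}+bu/R$ with probability at most $2e^{-u}$. Take $v=8\Gamma_U^{1/2}K_U^2$ and $b=2K_U$. ∎

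## Decoupling for every outcome

Define the completely positive map $\mathcal T_0(X)=2^k\langle0^k|\operatorname{tr}_DX|0^k\rangle$. It satisfies $\mathcal T_0(I/d)=2^{-l}I$ and

$$
\mathcal T_0(PC\rho C^\dagger P)=2^kP'\omega_xP' . \tag{15}
$$

Here $x$ is the bit-flip pattern of $P$ on the measured qubits, and $P'$ is the factor of $P$ on the kept qubits. For uniform $P$, the string $x$ is uniform.

**Proof of Theorem 3.** Apply Theorem 1, in trace norm, to

$$
\mathcal L(\Phi)=\big((\mathcal T\circ\Phi)\otimes\mathrm{id}\big)\big(\rho-\tfrac Id\otimes\rho_E\big).
$$

Then $Y(C)=\mathcal T(C\rho C^\dagger)-\tau_B\otimes\rho_E$. Eq. (3) follows from Lemma 9 and Eq. (1) with $2n$ bits.

For $\mathcal T=\mathcal T_0$, Eq. (15) and unitary invariance show that

$$
\|Y(PC)\|_1=\|2^k\omega_x-2^{-l}I\otimes\rho_E\|_1 .
$$

This depends on only $k$ bits of $P$. Eq. (2) follows from Eq. (1) and the last claim of Lemma 9. ∎

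For the operator norm we first treat a uniformly random outcome. The argument is a matrix version of the potential method of [11], using the Golden–Thompson inequality $\operatorname{tr}e^{F+G}\le\operatorname{tr}(e^Fe^G)$ as in [19]. Let $\overline{\operatorname{tr}}$ denote the normalized trace, and put

$$
Y_x=2^{k+l}\omega_x-I,\qquad Y_x^\circ=Y_x-\overline{\operatorname{tr}}(Y_x)\,I .
$$

**Lemma 7.** *In the setting of Theorem 4, suppose that $l\nu\le1$. For independent uniform $C$ and $x$, and every $t>0$,*

$$
\mathbb P\big(\|Y_x^\circ\|_\infty\ge t\big)\le8l\nu/t^2 .
$$

*Proof.* If $l=0$ then $Y_x^\circ=0$, so assume $l\ge1$. For Hermitian $H$ let $\varphi(H)=\ln\overline{\operatorname{tr}}\,e^H$. We study two operations that remove a qubit. Each begins with a fresh uniform Clifford unitary $U$.

*Measuring.* Let $H'=\langle b|UHU^\dagger|b\rangle$, where $b$ is a uniform bit for the first qubit. Put $Q=U^\dagger Z_1U$ and $G=e^{H/2}$. Then

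$$
\mathbb E_b\,\overline{\operatorname{tr}}\,e^{H'}=\overline{\operatorname{tr}}\,e^{(H+QHQ)/2}\le\overline{\operatorname{tr}}(GQGQ).
$$

The average of the right-hand side over all Pauli strings is $(\overline{\operatorname{tr}}\,G)^2$. The term $Q=I$ is at least this large. Hence the average over $Q\ne I$ is at most $(\overline{\operatorname{tr}}\,G)^2$. By Jensen's inequality,

$$
\mathbb E\,\varphi(H')\le\mathbb E\,\varphi\big((H+QHQ)/2\big)\le2\varphi(H/2). \tag{16}
$$

*Discarding.* Let $H'=\frac12\operatorname{tr}_1(UHU^\dagger)$. Put $H_1=(H+QHQ)/2$ and $P=U^\dagger X_1U$. Then $I\otimes H'$ is unitarily equivalent to $(H_1+PH_1P)/2$. Given $Q$, the string $P$ is uniform among those that anticommute with it. With $G=e^{H_1/2}$, Golden–Thompson and Eq. (5) give

$$
\mathbb E_P\,\overline{\operatorname{tr}}\,e^{H'}\le(\overline{\operatorname{tr}}\,G)^2-(\overline{\operatorname{tr}}\,GQ)^2\le(\overline{\operatorname{tr}}\,G)^2 .
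$$

By Jensen's inequality and Eq. (16) applied to $H/2$,

$$
\mathbb E\,\varphi(H')\le2\,\mathbb E\,\varphi(H_1/2)\le4\varphi(H/4). \tag{17}
$$

Start from $H=\lambda(d\rho-I)$, measure $k$ qubits and discard $n-k-l$ qubits. The successive Clifford unitaries combine into one uniform Clifford unitary, so the result is distributed as $\lambda Y_x$. Let $N=2^k4^{n-k-l}$, and note that $\|d\rho/N\|_\infty=\nu$. For $|\lambda|\nu\le1$, Eqs. (16) and (17) and the bound $e^s\le1+s+s^2$ for $s\le1$ give

$$
\mathbb E\,\varphi(\lambda Y_x)\le N\ln\overline{\operatorname{tr}}\,e^{\lambda d\rho/N}-\lambda
\le N\ln\Big(1+\frac{\lambda+\lambda^2\nu}N\Big)-\lambda\le\lambda^2\nu .
$$

Since $\mathbb E\,\overline{\operatorname{tr}}\,Y_x=0$, the same bound holds for $\mathbb E\,\varphi(\lambda Y_x^\circ)$. Moreover $\varphi(\lambda Y_x^\circ)\ge0$, because $Y_x^\circ$ is traceless.

We may assume $t^2>8l\nu$, as the claim is trivial otherwise. Since $l\nu\le1$, this implies $t>2l\nu$, so $\lambda=2l/t$ satisfies $\lambda\nu\le1$. If $\|Y_x^\circ\|_\infty\ge t$, then

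$$
\varphi(\lambda Y_x^\circ)+\varphi(-\lambda Y_x^\circ)\ge\lambda t-l\ln2\ge l .
$$

By Markov's inequality, this has probability at most $2\lambda^2\nu/l=8l\nu/t^2$. ∎

**Proof of Theorem 4.** Both bounds are trivial if $l\nu>1$, so assume $l\nu\le1$. For $k=0$ we have $Y_x=Y_x^\circ$, and the claim is Lemma 7.

In general, $0\le Y_x+I\le\min(2^{k+l},\,d\|\rho\|_\infty)\,I$. The geometric mean of these two numbers is at most $2^n\sqrt\nu$, so $\|Y_x^\circ\|_\infty\le2^n\sqrt\nu$. Integrating the tail bound of Lemma 7 gives

$$
\mathbb E\|Y_x^\circ\|_\infty^2\le\nu+\int_{\sqrt\nu}^{2^n\sqrt\nu}\frac{16l\nu}t\,dt\le13n^2\nu .
$$

Next, $\overline{\operatorname{tr}}\,Y_x=2^k\operatorname{tr}\omega_x-1$. Lemma 9, with trivial $E$ and no kept qubits, gives

$$
\mathbb E(\overline{\operatorname{tr}}\,Y_x)^2\le\tfrac43\,2^{k-n}\operatorname{tr}\rho^2\le\tfrac43\nu .
$$

Together, $\mathbb E\|Y_x\|_\infty^2\le29n^2\nu$.

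Now apply Theorem 1, in operator norm, to $\mathcal L(\Phi)=2^l\,\mathcal T_0(\Phi(\rho-I/d))$. By Eqs. (1) and (15),

$$
\mathbb E_C\max_x\|Y_x\|_\infty^2\le29c^2(k+1)^2n^2\nu\le120c^2n^4\nu .
$$

Markov's inequality completes the proof. ∎

**Proof of Proposition 5.** (a) Let $\rho=(1-p)I/d+p|\phi\rangle\langle\phi|$ with $\phi$ Haar random. Then $\operatorname{tr}\rho^2\le p^2+1/d\le2p^2$. For any fixed $U$, the vector of probabilities $|\langle x|U|\phi\rangle|^2$ is uniform on the simplex. Its largest entry has mean $d^{-1}\sum_{j=1}^d1/j\ge d^{-1}\ln d$. Hence $\max_x|d\omega_x-1|$ has mean at least $p(\ln d-1)$. Average over $U$ and choose the best $\phi$.

(b) Put $M=2^{n/2}$ and $s=n/4$. Let $\rho$ be maximally mixed on a uniformly random set $\Omega$ of $sM$ computational basis states, so that $\nu=1/s$.

Fix $C$. The output, tensored with the maximally mixed state on $D$, is unitarily equivalent to the twirl of $\rho$ over a group of $M$ Pauli operators. This twirl is diagonal and supported in $\Omega+W$, where $W\subset\mathbb F_2^n$ is a subspace of size $M$ that depends only on $C$.

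The set $\Omega$ misses each of the $M$ translates of $W$ with probability

$$
q\ge\big(1-s/(M-1)\big)^M=(1-o(1))\,e^{-n/4}.
$$

These events are pairwise negatively correlated, and $Mq\to\infty$. By Chebyshev's inequality, some translate is missed with probability at least $1-1/(Mq)$. In that case the output is singular. Average over $C$ and choose the best $\Omega$.

(c) Let $J|x\rangle=|{-x}\rangle$ be the parity operator and $\rho=(I+J)/(d+1)$. In odd prime dimension, every Clifford unitary is, up to a phase, a Weyl operator times a unitary that commutes with $J$ [20]. Hence $CJC^\dagger$ maps $|x\rangle$ to a multiple of $|2a-x\rangle$, for some $a$ depending on $C$. Its trace is one, so its diagonal equals $1$ at $x=a$ and $0$ elsewhere.

The outcome $a$ therefore has probability $2/(d+1)$, although $\operatorname{tr}\rho^2=\|\rho\|_\infty=2/(d+1)$. This contradicts the analogues of Theorems 3 and 4 for large $n$. Finally, $Y(C)=\langle0|CJC^\dagger|0\rangle$ has mean square $1/d$, but it requires $K(C)\ge1/\ln(d+1)$ for every $C$. So the analogue of Theorem 1 fails too. ∎

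## Technical lemmas

**Lemma 8.** *For every Pauli string $Q$, the map $\Phi_Q(X)=\frac12\Pi\big(Q\,\Pi(X)+\Pi(X)\,Q\big)$ is a difference of two averages of Clifford channels.*

*Proof.* For $Q=I$ we have $\Phi_Q=\mathrm{id}-\mathcal D$, and $\mathcal D$ is the average of the Pauli channels. For $Q\ne I$,

$$
\Phi_Q(X)=\tfrac12(QX+XQ)-\big(Q\operatorname{tr}X+I\operatorname{tr}(QX)\big)/d .
$$

Let $F_\pm=(I\pm Q)/2$. Draw $P$ uniformly among the Pauli strings that commute with $Q$, give it a uniform sign, and set $V_\pm=F_\pm+PF_\mp$. These are Clifford unitaries. Indeed, they are Pauli operators if $P\in\{\pm I,\pm Q\}$, and Clifford conjugates of a controlled-$Z$ gate otherwise.

The random sign removes the cross terms, and Eq. (5) gives

$$
\mathbb E\,V_\pm XV_\pm^\dagger=F_\pm XF_\pm+\tfrac2dF_\mp\operatorname{tr}(F_\mp X).
$$

The expression with the upper signs minus the one with the lower signs is $\Phi_Q(X)$. ∎

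The last lemma is the standard second-moment computation behind the decoupling theorem [2]. We include it because we need the mean square of the norm.

**Lemma 9.** *In the setting of Theorem 3,*

$$
\mathbb E_C\big\|\mathcal T(C\rho C^\dagger)-\tau_B\otimes\rho_E\big\|_1^2\le\tfrac43\,2^{-H_2(A|E)_\rho-H_2(A|B)_\tau}.
$$

*For $\mathcal T=\mathcal T_0$ we have $2^{-H_2(A|B)_\tau}\le2^{k+2l-n}$.*

*Proof.* Write $\rho=d^{-1}\sum_PP\otimes\rho_P$. The operator inside the norm is

$$
Y=d^{-1}\sum_{P\ne I}\mathcal T(CPC^\dagger)\otimes\rho_P .
$$

Fix full-rank states $\sigma_B$ and $\sigma_E$. A tilde will denote multiplication on both sides by $\sigma^{-1/4}$, on whichever of $B$ and $E$ is present. Hölder's inequality gives $\|Y\|_1\le\|\tilde Y\|_{\rm HS}$.

The distribution of $C$ is invariant under right multiplication by Pauli operators, so cross terms between different $P$ average to zero. Therefore

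$$
\mathbb E\|\tilde Y\|_{\rm HS}^2=\frac1{d^2(d^2-1)}\sum_{P\ne I}\|\tilde\rho_P\|_{\rm HS}^2\sum_{Q\ne I}\|\widetilde{\mathcal T(Q)}\|_{\rm HS}^2 .
$$

The first sum is at most $d\|\tilde\rho\|_{\rm HS}^2$. Since $\tau=d^{-2}\sum_QQ^{\mathsf T}\otimes\mathcal T(Q)$, the second is at most $d^3\|\tilde\tau\|_{\rm HS}^2$. Use $d^2/(d^2-1)\le4/3$ and optimize over $\sigma_B$ and $\sigma_E$.

For $\mathcal T_0$, take $\sigma_B=2^{-l}I$. Exactly $2^{k+2l}$ strings $Q$ have $\mathcal T_0(Q)\ne0$. Each of them is mapped to $2^{n-l}$ times a Pauli string, so $\|\widetilde{\mathcal T_0(Q)}\|_{\rm HS}^2=d^2$. Hence $\|\tilde\tau\|_{\rm HS}^2=2^{k+2l-n}$. ∎
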